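# What Common Process Noise Is Worth in Linear Fusion of Local Kalman Filters with Unknown Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative fusion describes the dependence of local Kalman filters either as unknown common information or as unknown additive common noise, although a running filter mixes the two. This paper treats the correlations that the filters actually generate. The setting is linear fusion of $N$ exact, non-communicating Kalman filters of an $n$-dimensional state. The sensor noises are uncorrelated, the model is time-varying with invertible transition matrices, and the fusion node knows only the current local covariance matrices. It is proved that this family has the same upper bounds as completely unknown correlation, for every fusion weight, if and only if $N\le n$. For all $N$ and $n$, every conservative bound multiplied by $\pi/(\pi-2)\approx2.75$ dominates a Covariance Intersection bound. This constant is sharp: it is approached by examples with large $n$ and $N$.

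## I. Introduction

A fused estimate is conservative if its reported covariance matrix dominates the true one in the Loewner order. When the correlation of the local errors is not known, the reported ellipsoid has to contain all admissible ellipsoids. Knowledge about the correlation is therefore useful only if it makes their union smaller.

Covariance Intersection (CI) [1] admits every correlation. It is optimal among linear rules for two estimates [2]–[4], but not in general for more [3]. Its classical application is the fusion of local Kalman filters, whose errors are dependent because of common process noise [5]. That origin looks special, and it is natural to expect that it permits better bounds.

Two strict models have been studied. Inverse Covariance Intersection (ICI) [6], [7] assumes unknown common information. Ajgl and Straka [8] introduced the dual assumption of an unknown additive common noise. For two estimates, they found that it cannot improve the best CI bound, but that it improves the family of bounds for a fixed weight and provides a non-zero lower bound. They also stressed that neither model describes a dynamical system, in which different filters carry different multiples of the same noise. Extended Split Covariance Intersection [9] does handle such multiples, but requires them and the noise covariance to be known.

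The goal of this paper is to determine the value of common process noise when these quantities are unknown. The admissible family is generated by alternating the two models, as predictions and measurement updates do. The results are the following.

- The fused directions in which the filters are as bad as arbitrarily correlated estimates are characterised exactly (Theorem 1). For $N\le n$, all directions are of this kind. Thus, for two filters of a non-scalar state, the improvements found in [8] disappear.
- No conservative linear rule for this family beats CI by more than the factor $\pi/(\pi-2)$, whatever $N$ and $n$ are (Theorem 2).
- This factor is approached with many filters in high dimension (Theorem 3). There, the knowledge also improves the best single bound available under unknown correlation.

For $N=2$, the optimality of the best CI bound already follows from [8]. The Gaussian averaging in Theorem 2 is borrowed from Nesterov's $\pi/2$ theorem and its application to sums of ellipsoids [10], [11]. That argument uses arbitrary correlations, which Kalman filters cannot produce when $N>n$.

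Section II defines the family. Section III states and proves the results, Section IV gives a numerical example, and Section V summarises.

## II. Problem Formulation

### A. Partial Knowledge of Correlation

Let $e_1,\dots,e_N\in\mathbb R^n$ be zero-mean estimation errors with covariance matrices $P_i>0$ and joint covariance matrix $\mathbf P$. Write $Y_i=P_i^{-1}$ and $P=(P_1,\dots,P_N)$. A *fusion weight* is a matrix $W=[W_1,\dots,W_N]$ with $\sum_iW_i=I$. The fused error is $e_F=\sum_iW_ie_i$.

A matrix $B$ is *conservative* for $W$ and a given family if $W\mathbf PW^T\le B$ for every $\mathbf P$ in the family. This property depends only on the maxima of $v^T\mathbf Pv$ over the family, taken for the vectors $v=W^Tu$.

### B. Existing Families

The family $\mathcal C(P)$ of unknown correlation consists of all $\mathbf P\ge0$ with diagonal blocks $P_i$. For it, CI offers the bounds

$$B_\omega=\Big(\sum_i\omega_iY_i\Big)^{-1},\qquad \omega_i\ge0,\quad\sum_i\omega_i=1,$$

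with the weights $W_i=\omega_iB_\omega Y_i$.

For two estimates, common information means $P_{12}=P_1YP_2$ with $0\le Y\le Y_1,Y_2$. Common noise means $P_{12}=X$ with $0\le X\le P_1,P_2$.

### C. Family Generated by Kalman Filters

Consider a state $\mathcal X_k=F_k\mathcal X_{k-1}+w_k$, $k=1,\dots,T$, with invertible $F_k$. The process noise has covariance $Q_k\ge0$, and the common prior has covariance $Q_0>0$.

At each time, sensor $i$ may measure $H_{i,k}\mathcal X_k$ with noise covariance $R_{i,k}>0$. Its information $J_{i,k}=H_{i,k}^TR_{i,k}^{-1}H_{i,k}$ is thus an arbitrary positive semi-definite matrix. The prior error and all noises are mutually uncorrelated. Filter $i$ uses the correct model and its own sensor only.

In the coordinates $F_T\cdots F_{k+1}\mathcal X_k$, all transition matrices are identities, and

$$
\begin{aligned}
P^-_{i,k}&=P_{i,k-1}+Q_k,\qquad Y_{i,k}=P_{i,k}^{-1}=(P^-_{i,k})^{-1}+J_{i,k},\\
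e_{i,k}&=P_{i,k}\big[(P^-_{i,k})^{-1}(e_{i,k-1}+w_k)+\nu_{i,k}\big].
\end{aligned}\tag{1}
$$

Here $\nu_{i,k}$ is the transformed sensor noise, with covariance $J_{i,k}$. The recursion starts at $k=0$ with $P_{i,-1}=0$, $e_{i,-1}=0$ and the prior error $w_0$.

A choice of $T$, $Q_k$ and $J_{i,k}$ is called a *history*. Let $\mathcal K$ be the closure of the set of joint covariance matrices at time $T$ over all histories. The proposed family is the compact set

$$\mathcal K(P)=\mathcal K\cap\mathcal C(P).$$

Errors are said to be in $\mathcal K$ if their joint covariance matrix is.

**Lemma 1.**

(a) $\mathcal K$ is preserved by adding the same new noise to all errors.

(b) $\mathcal K$ is preserved by the update $e_i\mapsto(I+P_iJ)^{-1}(e_i+P_i\nu)$, where $\nu$ is a new noise with covariance $J\ge0$. In particular, filter $i$ can be *brought to* any $P_i'$ with $0<P_i'\le P_i$. Its error then becomes $P_i'(Y_ie_i+\nu)$, with $J=(P_i')^{-1}-Y_i$.

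(c) $\mathcal K$ contains all block-diagonal positive semi-definite matrices.

(d) Every element of $\mathcal K(P)$ is a limit of histories that end with exactly $P_1,\dots,P_N$.

*Proof.* The operations (a) and (b) append a step to a history and act continuously on $\mathbf P$.

For (c), take $Q_0=LI$ and bring the filters to given $P_i>0$. The cross-covariances $P_iP_j/L$ vanish as $L\to\infty$. Singular blocks follow by closedness.

For (d), multiply all covariances in the approximating histories by factors tending to one, so that the diagonal blocks dominate $P_i$. Then bring the filters to $P_i$. The added information tends to zero, q.e.d.

Both strict models are contained in $\mathcal K(P)$. Common information is one update of a common prior, or a limit of such updates. Common noise is (c) followed by (a).

## III. Analysis

Section III-A prepares two tools. Section III-B treats bounds for a fixed weight, Section III-C treats optimal weights, and Section III-D proves sharpness.

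### A. Reachable Errors

The first tool shows that one spare dimension removes all structure. The idea of composing projections is that of Erdos's theorem on products of idempotent matrices [12].

**Lemma 2.** *Every positive semi-definite joint matrix whose diagonal blocks are all singular belongs to $\mathcal K$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$.

Take vectors with $h_i^Tq=1$. Add a common noise of covariance $Lqq^T$, and let filter $i$ measure $h_i^T\mathcal X$ with vanishing noise. Its gain is
$$\frac{P_ih_i+Lq}{h_i^TP_ih_i+L}=q+O(1/L).$$
The remainder of the added noise is thus of order $L^{-1/2}$. Letting $L\to\infty$ shows that $\mathcal K$ is preserved by

$$e_i\mapsto(I-qh_i^T)e_i,\qquad i=1,\dots,N.\tag{2}$$

Suppose that all errors are singular, say $b_j^Te_j=0$ with $b_j\ne0$. Fix an index $i$, a vector $f$, and a vector $q$ with $b_j^Tq\ne0$ for all $j$. Put $h_j=b_j/(b_j^Tq)$ for $j\neq i$, and $h_i=f+\alpha b_i$ with $\alpha$ such that $h_i^Tq=1$. Then (2) replaces $e_i$ by $(I-qf^T)e_i$ and changes nothing else. By closedness, any $q$ can be used.

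The new errors are again singular. By Gaussian elimination, every square matrix is a product of matrices $I-qf^T$. Hence any linear maps can be applied separately to singular errors.

Fix a linear hyperplane $E$ and $0\ne q\in E$, and suppose that all errors lie in $E$. Given non-zero $a_i\in E$, choose invertible $A_i$ that preserve $E$ and satisfy $A_iq=a_i$. Apply $A_i^{-1}$, add a common noise $q\xi$, and apply $A_i$. The result is $e_i+a_i\xi$. Zero vectors $a_i$ are allowed by closedness.

Starting from zero errors, repetition produces every joint covariance matrix of errors in $E$. A last linear map moves each error to its prescribed hyperplane, q.e.d.

In particular, any joint covariance of $n-1$ state components can be approximated by Kalman filters, for any $N$.

The second tool is the adjoint recursion known from smoothing [13]. Fix a history and one filter, and drop the filter index. For a vector $u$, define backwards in time

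$$\lambda_{T+1}=u,\qquad x_k=P_k\lambda_{k+1},\qquad\lambda_k=(P_k^-)^{-1}x_k.$$

Substitution in (1) gives, for $0\le\ell\le T$,

$$u^Te_T=\lambda_{\ell+1}^Te_\ell+\sum_{k>\ell}\big(\lambda_k^Tw_k+x_k^T\nu_k\big),\tag{3}$$

with mutually uncorrelated terms, and

$$x_k-x_{k-1}=Q_k\lambda_k,\qquad\lambda_{k+1}-\lambda_k=J_kx_k.\tag{4}$$

Updates do not increase covariances, and $(P_k^-)^{-1}\ge Y_{k-1}-Y_{k-1}Q_kY_{k-1}$. Therefore

$$P_\ell\ge P_T-\sum_{k>\ell}Q_k,\qquad\sum_{k>\ell}J_k\le Y_T+\sum_{k>\ell}Y_{k-1}Q_kY_{k-1}.\tag{5}$$

Any $Q_k$, including $Q_0$, can be *split* into $\theta Q_k$ and $(1-\theta)Q_k$ with no measurement in between. This does not change the final errors. Both parts have the same $\lambda_k$, and the intermediate value of $x$ is $x_{k-1}+\theta Q_k\lambda_k$.

### B. Upper and Lower Bounds

For $v=(v_1,\dots,v_N)$, put $\sigma_i=(v_i^TP_iv_i)^{1/2}$, and put $u_i=v_i/\sigma_i$ whenever $v_i\neq0$. The maximum of $v^T\mathbf Pv$ over $\mathcal C(P)$ is $(\sum_i\sigma_i)^2$. It is attained exactly when the unit-variance variables $u_i^Te_i$ coincide.

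**Theorem 1.** *The equality*
$$\max_{\mathbf P\in\mathcal K(P)}v^T\mathbf Pv=\Big(\sum_i\sigma_i\Big)^2$$
*holds if and only if the points $u_i$ with $v_i\ne0$ lie in a common affine hyperplane of $\mathbb R^n$.*

*Proof of sufficiency.* Filters with $v_i=0$ can be ignored. Indeed, start from the block-diagonal matrix with blocks $P_i$ for these filters and zero blocks for the others. Run a history for the others, treating its prior as a process noise, and finally bring the idle filters back to $P_i$.

If $n=1$, all $u_i$ are equal. So are all $P_i$, and a common prior suffices. Let $n\ge2$.

Since $\mathcal K$ is closed, the data $(P_i,u_i)$ may be perturbed. It can be assumed that the hyperplane is $\{u:q^Tu=1\}$; if it passes through the origin, shift the $u_i$ slightly and rescale the $P_i$. It can also be assumed that
$$d_i=x_i-q\ne0,\qquad x_i=P_iu_i.$$
If not, add to $P_i$ a small multiple of $dq^T+qd^T$ with $0\ne d\perp u_i$.

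The matrix $P_i-x_ix_i^T$ is positive semi-definite with range $u_i^\perp$, and $d_i\in u_i^\perp$. Hence

$$P_i=x_ix_i^T+s_id_id_i^T+C_i,$$

where $s_i>0$, and $C_i\ge0$ has rank $n-2$ and satisfies $C_iu_i=0$. Choose $\varepsilon\in(0,1)$ such that $s=(1-\varepsilon)/\varepsilon$ is at least $\max_is_i$.

Let $\xi_0,r_1,\dots,r_N$ be uncorrelated, with covariances $\varepsilon,C_1,\dots,C_N$. The errors $(x_i+sd_i)\xi_0+r_i$ are singular, so they are in $\mathcal K$ by Lemma 2. Adding a common noise $q\xi_1$ with $\operatorname{var}\xi_1=1-\varepsilon$ gives

$$\tilde e_i=x_i(\xi_0+\xi_1)+d_i(s\xi_0-\xi_1)+r_i.$$

The two variables in parentheses are uncorrelated and have variances $1$ and $s$. Thus $\tilde P_i=x_ix_i^T+sd_id_i^T+C_i\ge P_i$ and $\tilde P_iu_i=x_i$.

Bring filter $i$ to $P_i$. The information used satisfies $(Y_i-\tilde P_i^{-1})x_i=0$. Consequently $u_i^Te_i=u_i^T\tilde e_i=\xi_0+\xi_1$ for all $i$.

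*Proof of necessity.* Consider only indices with $v_i\ne0$, and assume that there are at least two. By Lemma 1(d), there are histories ending with $P$ along which
$$\operatorname{var}(u_i^Te_i-u_j^Te_j)\to0\quad\text{for all }i,j.$$

Choose $\rho>0$ with $P_i\ge2\rho I$ for all $i$. After a splitting, there is $\ell\geq0$ such that $S=\sum_{k>\ell}Q_k$ has trace $\rho$. By (5), $Y_{i,k}\le I/\rho$ for $k\ge\ell$, and $\sum_{k>\ell}J_{i,k}\le2I/\rho$.

Apply (3) to each filter with $u=u_i$. The sensor noises of different filters are uncorrelated, so

$$\sum_{k>\ell}x_{i,k}^TJ_{i,k}x_{i,k}\to0,\qquad\sum_{k>\ell}(\lambda_{i,k}-\lambda_{j,k})^TQ_k(\lambda_{i,k}-\lambda_{j,k})\to0.$$

By (4) and the Cauchy–Schwarz inequality, the first limit gives $\lambda_{i,k}\to u_i$ uniformly in $k>\ell$. The second then gives $(u_i-u_j)^TS(u_i-u_j)\to0$.

A limit point of $S$ has trace $\rho$ and annihilates all $u_i-u_j$. Any non-zero column of it is normal to a hyperplane through the $u_i$, q.e.d.

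**Corollary 1.** *The families $\mathcal K(P)$ and $\mathcal C(P)$ have the same conservative matrices for every fusion weight if and only if $N\le n$. In that case, they also have the same joint upper bounds. If $N,n\ge2$, the only positive semi-definite lower bound of $\mathcal K(P)$ is zero.*

*Proof.* Any $n$ points lie in an affine hyperplane, which settles $N\le n$.

Let $N>n$. No surface $\{u:u^TP_iu=1\}$ lies in a hyperplane, so the $u_i$ can be chosen to violate the condition of Theorem 1. Choose $\sigma_i>0$ such that $u=\sum_i\sigma_iu_i$ is a unit vector, and put $v_i=\sigma_iu_i$. The weight
$$W_i=uv_i^T+(I-uu^T)/N$$
satisfies $W^Tu=v$. Take $m$ strictly between the maxima of $v^T\mathbf Pv$ over the two families. For large $L$, the matrix $muu^T+L(I-uu^T)$ is conservative for $\mathcal K(P)$, but not for $\mathcal C(P)$.

Finally, let $N,n\ge2$. For $i\neq j$ and any normalised $u_i,u_j$, Theorem 1 gives an admissible matrix with $u_i^Te_i=u_j^Te_j$. Every positive semi-definite lower bound must annihilate the vector with blocks $u_i$ and $-u_j$ and zeros elsewhere. These vectors span $\mathbb R^{Nn}$, q.e.d.

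### C. Linear Fusion

For $N>n$, the origin of the correlation carries some information. The next theorem limits its value. Put

$$c=1-\frac2\pi,\qquad\frac1c=\frac{\pi}{\pi-2}.$$

**Theorem 2.** *Let $N$, $n$ and $P_i>0$ be arbitrary. If $B$ is conservative for $\mathcal K(P)$ and some fusion weight $W$, then $B_\omega\le B/c$ for some CI parameter $\omega$.*

Let $Z,Z'$ be independent standard normal variables with density $\varphi$. Define

$$U(z)=\mathrm E[Z^2;\,|Z|\le|z|],\qquad G(s)=\mathrm E\min\{1,Z^2/s\}.$$

Integration in polar coordinates gives

$$\mathrm E\min\{Z^2,Z'^2\}=2\,\mathrm EU(Z)=c,\qquad\mathrm E\frac{U(Z)}{Z^2}=\frac2\pi\int_0^{\pi/4}\tan^2\theta\,d\theta=\frac2\pi-\frac12.\tag{6}$$

**Lemma 3.** *Let $x\sim\mathcal N(0,I)$, $Y>0$ and $\operatorname{tr}Y\le1$. Then $\Gamma=\mathrm E[xx^TG(x^TYx)]$ commutes with $Y$, and $\Gamma\ge cI$.*

*Proof.* Take $Y=\operatorname{diag}(y_j)$. Then $\Gamma$ is diagonal by symmetry.

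The function $G(s)=\int_0^1\Pr(Z^2>\theta s)\,d\theta$ is convex, because $Z^2$ has a decreasing density. Its derivative is $G'(s)=-U(\sqrt s)/s^2$. Bound $G(x^TYx)$ from below by the tangent at $x_1^2$ and use (6):

$$\Gamma_{11}\ge c+(1-y_1)\frac c2-\Big(\frac2\pi-\frac12\Big)\sum_{j>1}y_j\ge c+(1-y_1)\Big(1-\frac3\pi\Big)\ge c.$$

The other diagonal entries are treated alike, q.e.d.

*Proof of Theorem 2.* Uncorrelated errors are admissible, so $B>0$. By the minimax theorem, it suffices to prove

$$c\operatorname{tr}(MB^{-1})\le\max_i\operatorname{tr}(MY_i)\qquad\text{for all }M>0.$$

The problem is invariant under changes of state coordinates. It can therefore be assumed that $M=I$ and $\max_i\operatorname{tr}Y_i=1$. The claim becomes $\operatorname{tr}B^{-1}\le1/c$.

Let $\Gamma_i$ be the matrix of Lemma 3 for $Y_i$, and put $D_i=c\,\Gamma_i^{-1}$. Then $0<D_i\le I$, and $D_i$ commutes with $P_i$. Hence $\tilde P_i=D_i^{-1}P_i\ge P_i$.

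Fix $x\ne0$ and put $t_i=1/(x^TY_ix)$, so that $\tilde P_i\ge t_ixx^T$. Let $\beta$ be a standard Brownian motion. Let $r_i$ be uncorrelated with it and with each other, with covariances $\tilde P_i-t_ixx^T$. Then the errors

$$\tilde e_i=x\,\beta(t_i)+r_i$$

are in $\mathcal K$. To see this, order the filters so that $t_1\ge\dots\ge t_N$, and set $t_{N+1}=0$. Start from uncorrelated errors of covariance $LI$. For $i=1,\dots,N$ in turn:

1. bring filter $i$ to $\tilde P_i-t_ixx^T+\varepsilon I$;
2. add the common noise $x(\beta(t_i)-\beta(t_{i+1}))$.

The part of its earlier error that a filter retains in step 1 has covariance $O(1/L)$. Letting $L\to\infty$ and $\varepsilon\to0$ gives the stated errors.

Now bring each filter to $P_i$. The resulting errors are in $\mathcal K(P)$, and each equals $D_ix\,\beta(t_i)$ plus a term uncorrelated with $\beta$.

Introduce the test variable
$$\eta=\int_{\mathbb R}z^2\beta(z^{-2})\varphi(z)\,dz.$$
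Since $\mathrm E[\beta(s)\beta(t)]=\min\{s,t\}$, it satisfies $\mathrm E[\beta(t)\eta]=G(1/t)$ and $\operatorname{var}\eta=c$. Thus

$$y(x):=\mathrm E[e_F\eta]=\sum_iW_iD_i\,x\,G(x^TY_ix).$$

The Cauchy–Schwarz inequality and conservativeness give $y(x)y(x)^T\le cB$, that is,

$$y(x)^TB^{-1}y(x)\le c\qquad\text{for every }x\ne0.\tag{7}$$

Finally, let $x\sim\mathcal N(0,I)$. Then $\mathrm E[y(x)x^T]=\sum_iW_iD_i\Gamma_i=cI$. Expanding $\mathrm E[(y-cx)(y-cx)^T]\ge0$ yields $\mathrm E[yy^T]\ge c^2I$. The expectation of (7) now gives $c^2\operatorname{tr}B^{-1}\le c$, q.e.d.

### D. Sharpness

**Theorem 3.** *For every $c'>c$, there are $n$, $N$, matrices $P_i>0$ with $\operatorname{tr}Y_i\le n$, and a fusion weight for which $c'I$ is conservative for $\mathcal K(P)$.*

In these examples, $\operatorname{tr}B_\omega^{-1}\le n$ for every $\omega$. Hence $\det B_\omega\ge1$ and $\operatorname{tr}B_\omega\ge n$. The constant of Theorem 2 is thus sharp even if only the trace or the $n$-th root of the determinant is compared.

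In the examples, each filter essentially knows one linear function of the state. The proof must cover all histories, which takes two lemmas. The first is a Gaussian inequality.

**Lemma 4.** *If $(Z,V)$ is zero-mean Gaussian and $Z$ is standard, then*
$$\mathrm E\big(2ZV-2U(Z)V^2\big)_+\le1.$$

*Proof.* By continuity, let $V=\alpha Z+\sigma Z'$ with $\sigma>0$. With $\tau=U(Z)V/Z$, the integrand equals $2Z^2(\tau-\tau^2)_+/U(Z)$. Given $|Z|=z$, the variable $\tau$ is normal with mean $\alpha U$ and standard deviation $\sigma U/z$. Also, $\mathrm E[Z^2f(|Z|)]=\int_0^\infty f\,dU$.

The expectation is therefore $\int_0^12(1-t)A(t)\,dt$, where

$$A(t)=\int_0^\infty\varphi(\zeta)\,m\,\frac{dz}z,\qquad\zeta=\gamma z(R+d),\qquad m=-\gamma z^2R',$$

with $R=1/U-1$, $\gamma=t/\sigma$ and $d=1-\alpha/t$. Note that $z\zeta'=\zeta-m$. It suffices to prove $A\le1$ for all $\gamma>0$ and $d\ne0$.

*A monotonicity property.* Put $\kappa=zU'/U$ and $s=z^2$. Repeated integration by parts gives $1/\kappa=\sum_{j\ge0}s^j/(2j+3)!!$. Hence

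$$\frac{17/6-s/2}{\kappa}=\frac{17}{18}+\sum_{j\ge1}\frac{(4/3-j)s^j}{(2j+3)!!}\le\frac{17}{18}+\frac s{45}-\frac{2s^2}{315}\le\frac{347}{360}<1.$$

Since $m$ is proportional to $z^4e^{-z^2/2}U^{-2}$, it follows that

$$zm'/m=4-z^2-2\kappa\le-5/3.\tag{8}$$

Substituting $m(y)\le m(z)(z/y)^{5/3}$ in $\gamma R(z)=\int_z^\infty m(y)y^{-2}dy$ gives

$$\gamma zR\le\tfrac38m.\tag{9}$$

Equivalently, $z^{8/3}R$ is non-increasing.

*The case $d>0$.* Define $z_1$ by $R(z_1)=3d$, and put $\zeta_1=\zeta(z_1)=4\gamma z_1d$.

For $z\le z_1$, (9) gives $\zeta\le\frac43\gamma zR\le m/2$, so $m\le-2z\zeta'$. This range contributes at most
$$2\int_{\zeta_1}^\infty\varphi\le1-0.68\min\{1,\zeta_1\}.$$

For $z\ge z_1$, two estimates are available. First, the monotonicity of $z^{8/3}R$ gives
$$\int_{z_1}^\infty m\frac{dz}z=\gamma\Big(z_1R(z_1)+\int_{z_1}^\infty R\,dz\Big)\le\tfrac85\gamma z_1R(z_1)=\tfrac65\zeta_1.$$
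The contribution is thus at most $\frac65\varphi(0)\zeta_1<\zeta_1/2$. Second, $\varphi(\zeta)\le\varphi(1)/\zeta$ bounds the contribution by
$$\varphi(1)\int_{z_1}^\infty\frac{-R'}{R+d}\,dz=\varphi(1)\ln4<\tfrac12.$$
This range therefore contributes at most $\frac12\min\{1,\zeta_1\}$, and $A\le1$.

*The case $d<0$.* By (9), $\zeta<\frac38m$. So $\zeta$ decreases strictly from $+\infty$ to $-\infty$. For $b>0$, define $z_+<z_-$ by $\zeta(z_\pm)=\pm b$, and put $m_\pm=m(z_\pm)$. A change of variable gives

$$A=\int_{\mathbb R}\frac{m\,\varphi(\zeta)}{m-\zeta}\,d\zeta=1+\int_0^\infty b\,\varphi(b)\Big[\frac1{m_+-b}-\frac1{m_-+b}\Big]db.$$

It remains to show $m_+-m_-\ge2b$.

If $z_-\ge3z_+$, then (8) gives $m_-\le m_+/4$, and $m_+\ge8b/3$. This suffices.

If $z_-\le3z_+$, integrate the inequality $-m'\ge\frac53\gamma z(-R')$, which is (8):

$$m_+-m_-\ge\tfrac53\gamma z_+\big(R(z_+)-R(z_-)\big)=\tfrac53b\Big(1+\frac{z_+}{z_-}\Big)\ge\tfrac{20}9b,$$

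q.e.d.

The second lemma shows that a filter with nearly rank-one information must have behaved like a scalar filter.

**Lemma 5.** *Fix $a\ne0$, $L>0$ and $0<\delta<1$, and let $\Pi$ be the orthogonal projector onto $a^\perp$. The following holds for all sufficiently small $\varepsilon>0$, uniformly over histories.*

*Let a filter end with $Y_T=aa^T+\varepsilon\Pi$. For some $k_0\geq0$, let $S=\sum_{k>k_0}Q_k$ satisfy $\operatorname{tr}S=L$ and $a^TSa\ge1/\delta$. Then, possibly after a splitting,*

$$a^Te_T=\sum_kg_ka^Tw_k+\nu+r,\qquad0\le g_k\le1,\qquad\sum_kg_ka^TQ_ka\le1.\tag{10}$$

*Here $\nu$ depends only on the filter's own sensor noise, $\operatorname{var}\nu\le1$, and $\operatorname{var}r\le2\delta$.*

*Proof.* Rescale the state so that $|a|=1$. All $O$ and $o$ terms refer to $\varepsilon\to0$ and are uniform in the history and in time.

Use the adjoint recursion with $u=a$, and put $s_k=a^Tx_k$. Then $x_T=a$ and $s_T=1$. After a splitting, there is $\ell\ge k_0$ such that $s_k\ge\delta$ for $\ell\le k\le T$, and either $\ell=k_0$ or $s_\ell=\delta$.

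Let $\ell\le k\le T$. The variance of (3) is one, which gives
$$x_k^TY_kx_k=\lambda_{k+1}^TP_k\lambda_{k+1}\le1.$$
Together with (4) and the Cauchy–Schwarz inequality, it also gives $|x_k-a|^2\le L$. Therefore $P_k\ge x_kx_k^T$ and $|\Pi x_k|\le\sqrt L$. In addition, $P_k\ge P_T-LI$ by (5).

Every $h=\alpha a+h'$ with $h'\perp a$ and $h^TP_kh\le1$ thus satisfies

$$\delta|\alpha|\le1+\sqrt L\,|h'|,\qquad(\varepsilon^{-1}-L)|h'|^2\le1+L\alpha^2.$$

Hence $\alpha=O(1)$ and $|h'|=O(\sqrt\varepsilon)$. These vectors $h$ form the image of the unit ball under $Y_k^{1/2}$, and $\lambda_{k+1}$ is one of them. Consequently $\|\Pi Y_k\|=O(\sqrt\varepsilon)$ and $\Pi\lambda_{k+1}=o(1)$. By (5),

$$\sum_{k>\ell}\operatorname{tr}(\Pi J_k\Pi)=O(\varepsilon).$$

Expanding $(2s_ka+\Pi x_k)^TJ_k(2s_ka+\Pi x_k)\ge0$ and using (4) gives

$$a^T(\lambda_{k+1}-\lambda_k)=a^TJ_kx_k\ge-\frac L{4\delta}\operatorname{tr}(\Pi J_k\Pi).$$

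So, for $k>\ell$, the sequence $a^T\lambda_k$ is non-decreasing up to a total error $o(1)$, and it ends at one. It is also at least $-o(1)$, because
$$0\le\lambda_{k+1}^Tx_k=s_ka^T\lambda_{k+1}+o(1).$$

Let $g_k$ be $a^T\lambda_k$ clipped to $[0,1]$ for $k>\ell$, and let $g_k=0$ otherwise. Then $\lambda_k=g_ka+o(1)$ for $k>\ell$. Summing the first identity in (4) gives

$$\sum_kg_ka^TQ_ka=1-s_\ell+o(1)\le1.$$

In particular, $s_\ell\le1+o(1)$.

Equation (3) now has the form (10), with $\nu=\sum_{k>\ell}x_k^T\nu_k$ and
$$\operatorname{var}r=\lambda_{\ell+1}^Tx_\ell+o(1)=g_{\ell+1}s_\ell+o(1).$$
If $s_\ell=\delta$, this is at most $\delta+o(1)$. If $\ell=k_0$, approximate monotonicity gives $g_{\ell+1}a^TSa\le1+o(1)$. Then $g_{\ell+1}\le\delta+o(1)$, and the same bound follows, q.e.d.

*Proof of Theorem 3.* Fix $0<\delta<1/4$. The parameters $n$, $N$, $L$ and $\varepsilon$ are chosen in this order.

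*Sensor directions.* Let $\Lambda$ be the distribution $\mathcal N(0,I_n)$ conditioned on $|a|^2\le(1+\delta)n$. Choose $n$ so large that the condition has probability at least $1/(1+\delta)$, and that the covariance of $\Lambda$ is within $\delta$ of $I$ in norm.

Fix a sequence $a_1,a_2,\dots$ in this ball whose empirical distributions converge weakly to $\Lambda$, and in which any $n$ vectors are linearly independent. Almost every independent sample from $\Lambda$ has these properties.

Write $\langle\cdot\rangle$ for the average over $i\le N$. For a unit vector $u$, put $Z_i=a_i^Tu$ and $\mu_i=2U(Z_i)+\delta$. For all large $N$, the matrix $\Sigma=\langle a_ia_i^T\rangle$ is within $2\delta$ of $I$. Moreover, for all unit $u$ and all $q\in\mathbb R^n$,

$$\langle\mu_i\rangle\le c+2\delta,\qquad\big\langle\big(2Z_ia_i^Tq-\mu_i(a_i^Tq)^2\big)_+\big\rangle\le1+2\delta.\tag{11}$$

The first inequality follows from (6) and compactness of the sphere. For the second, suppose that it fails for pairs $(u_N,q_N)$ with $N\to\infty$.

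- If $q_N$ has a bounded subsequence, pass to a limit. Lemma 4 bounds the limiting average by $1+\delta$, a contradiction.
- If $|q_N|\to\infty$, each summand is at most $2n/\delta$ and vanishes unless $|a_i^Tq_N|\le2\sqrt{2n}/\delta$. The proportion of such indices tends to zero, because $\Lambda$ gives no mass to hyperplanes. This is again a contradiction.

Fix such an $N$, large enough that also $\sqrt{2n}\,(N^{-1/2}+n/N)\le\delta$.

Let $g_i\in[0,1]$. Replacing $q$ by $\theta q$ in (11) and maximising over $\theta$ gives
$$\langle g_iZ_ia_i^Tq\rangle^2\le(1+2\delta)\langle\mu_ig_i(a_i^Tq)^2\rangle.$$
Decomposing $Q\ge0$ into rank-one terms then yields

$$\langle g_iZ_ia_i\rangle^TQ\,\langle g_iZ_ia_i\rangle\le(1+2\delta)\langle\mu_i\,g_i\,a_i^TQa_i\rangle.\tag{12}$$

*Covariances and weight.* By linear independence, $L$ can be chosen so that every $S\ge0$ of trace $L$ satisfies $a_i^TSa_i\ge1/\delta$ for all but at most $n-1$ indices. Put

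$$Y_i=a_ia_i^T+\varepsilon\Pi_i,\qquad W_i=\frac1N\Sigma^{-1}a_ia_i^T,$$

where $\Pi_i$ projects onto $a_i^\perp$. Take $\varepsilon\le\delta$ so small that $\operatorname{tr}P_i>L$ and Lemma 5 applies to every $a_i$.

*The fused variance.* Consider any history that ends with these matrices. Split it so that its last steps have process noise of total trace $L$. Apply (10) to the non-exceptional filters, using a common refinement of the splittings. For the exceptional filters, put $g_{i,k}=0$.

For a unit vector $u$, the variable $u^T\Sigma e_F=\langle Z_i\,a_i^Te_i\rangle$ is a sum of four parts.

- The process-noise part is $\sum_k\langle g_{i,k}Z_ia_i\rangle^Tw_k$. By (12), (10) and (11), its variance is at most $(1+2\delta)(c+2\delta)$.
- The sensor noises are mutually uncorrelated. Their part has standard deviation at most $\sqrt{2n/N}$.
- The remainders contribute a standard deviation of at most $\sqrt{2\delta}\,\langle|Z_i|\rangle\le\sqrt{2\delta(1+2\delta)}$.
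- The exceptional filters have $\operatorname{var}(a_i^Te_i)=1$. They contribute a standard deviation of at most $n\sqrt{2n}/N$.

The total standard deviation is at most $\sqrt c+O(\sqrt\delta)$, with an absolute constant. Since $\Sigma\ge(1-2\delta)I$ and Lemma 1(d) holds, $(c+O(\sqrt\delta))I$ is conservative for $\mathcal K(P)$.

Finally, $\operatorname{tr}Y_i\le(1+2\delta)n$. Multiplying all covariances by $1+2\delta$ and taking $\delta$ small completes the proof, q.e.d.

Part of this gain is due to the Kalman structure, and not merely to the suboptimality of CI. The classical argument for sums of ellipsoids [11] shows this.

Let $B$ be conservative for $\mathcal C(P)$ in the same example, with any fusion weight. Then $\sum_i|P_i^{1/2}W_i^Tu|\le(u^TBu)^{1/2}$ for all $u$. Average over a standard Gaussian $u$, using $\mathrm E|Au|\ge\sqrt{2/\pi}\,\|A\|_F$ for the Frobenius norm. This gives
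$$\sqrt{2/\pi}\sum_i\|W_iP_i^{1/2}\|_F\le(\operatorname{tr}B)^{1/2}.$$
On the other hand, $\operatorname{tr}Y_i\le n$ implies
$$n=\sum_i\operatorname{tr}W_i\le\sqrt n\sum_i\|W_iP_i^{1/2}\|_F.$$
Thus $\operatorname{tr}B\ge2n/\pi$. Knowing that the estimates come from Kalman filters can therefore reduce the optimal trace by any factor below $2/(\pi-2)\approx1.75$.

## IV. Illustration

Two sampling instants suffice to break the bounds of both strict models. Take the matrices and one of the weights used in [8],

$$P_1=\begin{bmatrix}9&3\\3&4\end{bmatrix},\qquad P_2=\begin{bmatrix}4&-3\\-3&9\end{bmatrix},\qquad W=\big[\tfrac12I,\ \tfrac12I\big],$$

and consider the variance of the first fused component. The bounds listed in [8] give the following values, with their parameter $\omega=\frac12$.

| Model | Bound on the variance |
|---|---|
| Common noise, upper bound for $\mu=1$ | $277/52\approx5.33$ |
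| Common information, upper bound for $\mu=2$ | $159/26\approx6.12$ |
| Common noise, lower bound | $13/4$ |

Denote the state by $(p,q)$. Let the prior error of $p+q$ be a unit-variance variable $\xi$, and let the prior of $p-q$ be diffuse. Consider this history.

1. Sensor 1 measures $2p+3q$ and sensor 2 measures $p+2q$, both with negligible noise. The errors become $(3,-2)^T\xi$ and $(2,-1)^T\xi$.
2. A large process noise acts on $q$. The information matrices become $\operatorname{diag}(\frac19,0)$ and $\operatorname{diag}(\frac14,0)$.
3. Sensor 1 measures $p-3q$ with noise variance $27$. Sensor 2 measures $3p+4q$ with noise variance $108$.

In the limit, the filters end with $P_1$ and $P_2$, and

$$P_{12}=\begin{bmatrix}6&-9/2\\2&-3/2\end{bmatrix}.$$

The fused variance is $25/4$. This is the worst case under unknown correlation, and it exceeds both upper bounds in the table.

If sensor 2 measures $3p+2q$ in the first step instead, $P_{12}$ changes sign. The first components are then perfectly negatively correlated. The fused variance is $1/4$, which is below the lower bound. All these violations are strict, so they persist for sufficiently extreme finite variances.

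## V. Summary

The correlations generated by local Kalman filters have been analysed for linear fusion in which only the current local covariance matrices are known. With at most as many filters as state components, these correlations require exactly the bounds of completely unknown correlation. With more filters, some bounds become smaller. The possible gain over Covariance Intersection is at most $\pi/(\pi-2)$, and this constant is approached with many filters in high dimension.

The results rely on the freedom of a time-varying model. They do not cover nonlinear rules, or a fusion node that also knows the process noise covariances or knows that the filters are in steady state.
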